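# Generalization of Instance-Dependent Positive and Unlabeled Learning: A Short Proof by Folding

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the generalization theorem of Gong et al. for Labeling Bias Estimation (LBE), a method for instance-dependent Positive and Unlabeled (PU) learning. The existing proof imports a complexity bound for deep networks, which in turn rests on the Ledoux–Talagrand comparison theorem. We use neither. Both the activations and the loss of LBE can be written with affine maps and absolute values, and a three-line argument shows that taking absolute values makes a Rademacher supremum stochastically smaller. This yields the bounds for the network model and the linear model together, with smaller constants. We also clarify the role of the labeling function: the bounds hold if it is fixed, or trained under the same constraints as the classifier, and can fail if it is trained without such constraints.

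**Index Terms**—Instance-Dependent PU Learning, Generalization Bound, Rademacher Complexity, Folding.

## 1 Introduction

PU learning seeks a binary classifier when only some of the positive examples carry a label. Let $\mathbf x\in\mathbb R^d$ be the feature vector, $y\in\{0,1\}$ the hidden class, and $s\in\{0,1\}$ the indicator of being labeled. The classical setting takes the labeling probability $\eta(\mathbf x)=P(s=1|y=1,\mathbf x)$ to be constant [2], whereas the instance-dependent setting lets it vary [3]. The LBE method of Gong et al. [1] models $P(y=1|\mathbf x)$ by a score $h(\mathbf x)$ and fits $\bar h=\eta h$ to the observed $s$ under the cross-entropy loss.

The main theorem of [1] bounds the gap between the expected risk $R$ and the empirical risk $R_S$ of the learned predictor $\hat{\bar h}$. Suppose that $k$ of the $n$ examples are labeled, $\|\mathbf x\|_2\le B$, and the loss is at most $A$. Let $h$ be an $l$-layer network whose Frobenius norm bounds have product $M$ (LBE-MLP). Then [1, Theorem 9] states that, with probability at least $1-\delta$,

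$$R(\hat{\bar h})-R_S(\hat{\bar h})\le 2BM\big(\sqrt{2l\log2}+1\big)\Big(\frac1{\sqrt k}+\frac1{\sqrt{n-k}}\Big)+3A\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{1}$$

For a logistic model whose weight vector has norm at most $M$ (LBE-LF), [1, Theorem 10] states that

$$R(\hat{\bar h})-R_S(\hat{\bar h})\le 2BM\Big(\frac1{\sqrt k}+\frac1{\sqrt{n-k}}\Big)+3A\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{2}$$

In this paper, we derive both bounds from one elementary fact about the map $t\mapsto|t|$, which we call *folding*. The only probabilistic theorem quoted in the derivation is McDiarmid's inequality, which supplies the confidence term. Table 1 shows what is replaced.

TABLE 1: Ingredients of the two proofs.

| Step | Proof in [1], including its use of [4] | This paper |
|---|---|---|
| Removing the loss | Derivative estimates and the contraction lemma | Folding |
| Removing an activation | Ledoux–Talagrand theorem inside an exponential moment | Folding |
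| Input layer | Sub-Gaussian concentration of a norm, then optimization of the exponent | Counting pairings |
| Positive and unlabeled sets | Bounded separately | No split |
| Linear model | Separate proof | The case $l=1$ |

Neither (1) nor (2) has a term for the complexity of $\eta$, and the proofs in [1] hold $\eta$ fixed while the classifier varies (see Eqs. (32) and (51) there). Theorem 6 proves the bounds in this setting, for an arbitrary $\eta$. Section 5.2, which is not needed for Theorem 6, treats an $\eta$ trained on the same sample.

## 2 Related Work

Two lines of work are relevant, namely risk bounds for instance-dependent PU learning and norm-based bounds for networks.

In the first line, Coudray et al. [7] bound the excess risk when $\eta$ is known. For logistic $h$ and $\eta$, Furmańczyk et al. [8] study identifiability and consistency. Rejchel et al. [9] bound the excess risk of the jointly trained logistic pair through Maurer's vector contraction inequality [10].

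In the second line, bounds are usually obtained from Rademacher complexity [11]. Neyshabur et al. [12] remove one layer at a time and lose a factor 2 at each step. They need contraction only in expectation, which has a short proof [13], but their bound is exponential in $l$. Golowich, Rakhlin and Shamir [4] reach the order $\sqrt l$ by paying these factors inside an exponential moment. This requires the stronger comparison theorem of Ledoux and Talagrand for convex increasing functions of the supremum [5, Theorem 4.12 and Eq. (4.20)]. Theirs is the simplest earlier route to (1) that we know, and the closest to ours. Later refinements and extensions keep the contraction step [14], [15], [16]. Sampling and covering arguments [17], [18] avoid it, but are longer and give bounds of a different form.

Several ideas below are borrowed. The normalization of rows comes from [12] and [4], and the idea of paying for depth inside a rapidly growing function is due to [4]. The pairing count is the classical proof of Khintchine's inequality. For convex test functions, the folding lemma is a special case of [5]; see also [19] for the absolute value. Its proof is a compression of the kind used in extremal set theory [20], and the lemma may well be folklore. Our contribution is to show that this easy case suffices for the whole theorem.

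## 3 The Model

Let $S=\{(\mathbf x_i,s_i)\}_{i=1}^n$ be an i.i.d. sample with $\|\mathbf x_i\|_2\le B$, and let $k=\sum_i s_i$. Write $u(z)=1/(1+e^{-z})$. A predictor has the form

$$\bar h(\mathbf x)=\eta(\mathbf x)\,u(f(\mathbf x)),$$

where $\eta$ takes values in $[0,1]$ and $f$ is called the logit. The loss and the risks are

$$\ell(\bar h,s)=-s\log\bar h-(1-s)\log(1-\bar h),$$

$$R(\bar h)=\mathbb E\,\ell(\bar h(\mathbf x),s),\qquad R_S(\bar h)=\frac1n\sum_{i=1}^n\ell(\bar h(\mathbf x_i),s_i).$$

In LBE-MLP, the score is the softmax of the two outputs

$$(h_0',h_1')=\boldsymbol\theta^{(l)}\sigma^{(l-1)}\big(\cdots\sigma^{(1)}(\boldsymbol\theta^{(1)}\mathbf x)\big),\qquad \|\boldsymbol\theta^{(j)}\|_{\rm F}\le M^{(j)},$$

so that $f=h_1'-h_0'$. We put $M=\prod_jM^{(j)}$. As in [1], each activation acts element-wise, is 1-Lipschitz, and satisfies $\sigma(\lambda t)=\lambda\sigma(t)$ for $\lambda\ge0$. In LBE-LF, $f(\mathbf x)=\boldsymbol\theta^\top\mathbf x$ with $\|\boldsymbol\theta\|_2\le M$.

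Let $\mathcal F_j$ be the class of scalar-valued $j$-layer networks with activations $\sigma^{(1)},\dots,\sigma^{(j-1)}$, arbitrary widths, and all Frobenius norms at most 1. This class is closed under negation, contains 0, and is bounded by $B$. The difference of the two rows of $\boldsymbol\theta^{(l)}$ has norm at most $\sqrt2M^{(l)}$. By homogeneity, both models therefore satisfy

$$f\in C\mathcal F_l,\qquad\text{with }\begin{cases}C=\sqrt2M&\text{for LBE-MLP},\\ C=M,\ l=1&\text{for LBE-LF}.\end{cases} \tag{3}$$

Networks are continuous in their weights, so all suprema below may be taken over countable sets and are measurable.

## 4 Model Interpretation

This section writes the two nonlinear parts of LBE in terms of absolute values.

**1) The activations.** A positively homogeneous $\sigma$ is determined by $\sigma(1)$ and $\sigma(-1)$. Writing these values as $a+b$ and $b-a$ gives

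$$\sigma(t)=at+b|t|,\qquad |a|+|b|=\max\{|\sigma(1)|,|\sigma(-1)|\}\le1. \tag{4}$$

**2) The loss.** Let $\xi$ be the symmetric random variable with distribution function $u$, and write $t_+=\max\{t,0\}=(t+|t|)/2$. Then

$$\psi(z):=\log(1+e^z)=\int_0^\infty u(z-v)\,dv=\mathbb E(z+\xi)_+=\tfrac12\big(z+\mathbb E|z+\xi|\big). \tag{5}$$

At logit $z$, the loss equals $\psi(z)-z-\log\eta$ if $s=1$, and $\psi(z)-\log(1+(1-\eta)e^z)$ if $s=0$. With $c=\log(1-\eta)$, Eq. (5) gives

$$2\ell(\eta u(z),s)=\mathbb E_\xi\big[\,|z+\xi|+\varphi_\xi(z)\big],\qquad
\varphi_\xi(z)=\begin{cases}-z-2\log\eta,&s=1,\\ -|z+\xi+c|-c,&s=0,\ \eta<1,\\ z,&s=0,\ \eta=1.\end{cases} \tag{6}$$

The case $s=1$, $\eta=0$ does not occur when the loss is bounded.

## 5 Theoretical Analyses

### 5.1 Generalization Error

We begin with a definition and the concentration inequality.

**Definition 1.** *(Rademacher complexity, [11]) Let $r$ be uniform on $\{-1,1\}^n$. For a nonempty bounded $T\subset\mathbb R^n$, put*

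$$Z_T(r)=\sup_{t\in T}\langle r,t\rangle,\qquad \hat{\mathcal R}(T)=\frac1n\,\mathbb E_rZ_T(r).$$

A function is identified with its vector of values on the sample, and $\ell\circ\mathcal H$ denotes the set of loss vectors of a class $\mathcal H$. Since the $r_i$ are independent and symmetric, $\hat{\mathcal R}(T)$ is unchanged by translating $T$ or by changing the signs of some coordinates.

**Proposition 2.** *(McDiarmid's inequality, [6]) Let $G$ be a function of $n$ independent variables that changes by at most $A/n$ when any one of them is replaced. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$G\le\mathbb EG+A\sqrt{\log(1/\delta)/(2n)}.$$

The next lemma takes the place of every contraction inequality.

**Lemma 3.** *(Folding) Fix a set of coordinates, and let $T'$ be obtained from $T$ by taking absolute values in those coordinates. Then $\mathbb E\,\Phi(Z_{T'})\le\mathbb E\,\Phi(Z_T)$ for every nondecreasing $\Phi:\mathbb R\to\mathbb R$. In particular, $\hat{\mathcal R}(T')\le\hat{\mathcal R}(T)$.*

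Applying it to Eq. (6) removes the loss, and applying it to Eq. (4) removes the layers.

**Lemma 4.** *(Loss) Fix $\eta$, let $\mathcal F$ be a bounded class of logits, and let $\mathcal H\subset\{\eta\,u(f):f\in\mathcal F\}$ have finite losses on the sample. Then $\hat{\mathcal R}(\ell\circ\mathcal H)\le\hat{\mathcal R}(\mathcal F)$.*

**Lemma 5.** *(Layers) $\hat{\mathcal R}(\mathcal F_l)\le B\sqrt{2l/n}$.*

The three lemmas are proved in Sections 7.1–7.3. They give the main theorem at once.

**Theorem 6.** *(Generalization bound of LBE-MLP and LBE-LF) Fix a measurable labeling function $\eta$. Let $\mathcal H$ be any class of predictors $\eta\,u(f)$ with $f\in C\mathcal F_l$ whose loss is at most $A$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\bar h\in\mathcal H}\big(R(\bar h)-R_S(\bar h)\big)\le 2BC\sqrt{\frac{2l}{n}}+A\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{7}$$

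*In particular, (1) holds for LBE-MLP and (2) holds for LBE-LF.*

*Proof.* Let $G$ be the left-hand side of (7). Let $\ell_i$ and $\ell_i'$ be the losses of $\bar h$ on the $i$-th examples of $S$ and of an independent copy of $S$. Exchanging these two examples preserves the joint distribution. Jensen's inequality and Lemmas 4 and 5 therefore give

$$\mathbb EG\le\mathbb E\sup_{\bar h}\frac1n\sum_i(\ell_i'-\ell_i)=\mathbb E\sup_{\bar h}\frac1n\sum_ir_i(\ell_i'-\ell_i)\le2\,\mathbb E\hat{\mathcal R}(\ell\circ\mathcal H)\le2BC\sqrt{\frac{2l}n}.$$

Since $0\le\ell\le A$, Proposition 2 yields (7).

By (3), the first term of (7) is at most $4BM\sqrt{l/n}$ in both models. For every value of $k$ we have $2/\sqrt n\le1/\sqrt k+1/\sqrt{n-k}$, where $1/0=\infty$. This gives (2), in which $l=1$. It also gives (1), because $2\log2>1$. □

### 5.2 Trained Labeling Function

The LBE algorithm estimates $\eta$ from the training sample. In that case some restriction on $\eta$ is unavoidable.

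**Proposition 7.** *(Necessity of a constraint) Suppose that $\eta$ is trained jointly with the classifier, and that only the classifier is subject to the norm bound $M$. Then there are examples, with $A$, $B$, $M$, $l$ and $\delta$ fixed, in which (1) and (2) fail for the empirical risk minimizer with probability tending to 1.*

Once $\eta$ is constrained, folding handles it as well. Put $\kappa_1=1$ and $\kappa_l=\sqrt{2l\log2}+1$ for $l\ge2$. Let $\mathcal F'_{l'}$ be defined like $\mathcal F_l$, with its own depth and activations.

**Theorem 8.** *(Generalization bound under joint training) Let $\mathcal H$ be any class of predictors $u(g)u(f)$ with $f\in C\mathcal F_l$ and $g\in C'\mathcal F'_{l'}$ whose loss is at most $A$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\bar h\in\mathcal H}\big(R(\bar h)-R_S(\bar h)\big)\le\frac{2B(C\kappa_l+C'\kappa_{l'})}{\sqrt n}+A\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{8}$$

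*In particular, if $C$ is given by (3), $C'\le C$ and $l'\le l$, then (1) and (2) hold unchanged when $\eta=u(g)$ is trained jointly with the classifier.*

The proofs are in Sections 7.4 and 7.5.

**Remark.** The remaining theorem of [1], Theorem 3, concerns optimization and is independent of the generalization bounds. It asserts that the log-likelihood of LBE-LF is concave in each weight vector if $\eta h>2h-1$, and $\eta<1/2$ on the unlabeled set. This needs a correction. An unlabeled example contributes $\psi(z+c)-\psi(z)$, whose second derivative is

$$(h-q)(h+q-1),\qquad q=u(z+c)=\frac{(1-\eta)h}{1-\eta h}<h.$$

The values $h=3/5$ and $\eta=2/5$ satisfy the hypotheses, but they give $q=9/19$ and a positive second derivative. So concavity fails for one such example together with one positive example orthogonal to it. Positive examples always contribute concave terms. The same formula therefore proves concavity in the classifier weights on the region where $h\le1/2$ at every unlabeled example, and symmetrically for $\eta$.

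## 6 Conclusion

We have reproved the generalization theorem of LBE. The proof has three features:

- **Simplicity.** One inequality about absolute values removes both the loss and the layers.
- **Strength.** The bounds of [1] follow for every depth and every admissible activation, with smaller constants.
- **Scope.** The same inequality covers a jointly trained labeling function under norm constraints, which cannot simply be dropped.

## 7 Appendix

Sections 7.1–7.3 complete the proof of Theorem 6. The last two sections concern Section 5.2 only.

### 7.1 Proof of Lemma 3

It suffices to fold one coordinate $i$. Fix the other signs and put $\alpha(t)=\sum_{j\ne i}r_jt_j$. Before folding, the two equally likely values of the supremum are $Z_\pm=\sup_{t\in T}(\alpha(t)\pm t_i)$. After folding, they are

$$\sup_{t\in T}\big(\alpha(t)+|t_i|\big)=\max\{Z_+,Z_-\},\qquad \sup_{t\in T}\big(\alpha(t)-|t_i|\big)\le\min\{Z_+,Z_-\}.$$

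Apply $\Phi$ and average. □

### 7.2 Proof of Lemma 4

Use Eq. (6) at each example, with $z=f(\mathbf x_i)$, $\eta=\eta(\mathbf x_i)$ and $s=s_i$. Fix $\xi$. As $f$ ranges over $\mathcal F$, the two summands trace out sets $T_\xi,T'_\xi\subset\mathbb R^n$. Each is obtained from $\mathcal F$ by translations, folds and sign changes that do not depend on $f$. A supremum of averages is at most the average of the suprema, so Lemma 3 gives

$$2\hat{\mathcal R}(\ell\circ\mathcal H)\le\mathbb E_\xi\big[\hat{\mathcal R}(T_\xi)+\hat{\mathcal R}(T'_\xi)\big]\le2\hat{\mathcal R}(\mathcal F).\qquad\square$$

### 7.3 Proof of Lemma 5

Write $Z_j=Z_{\mathcal F_j}\ge0$ and fix an integer $p\ge1$. We first show that each layer at most doubles $\mathbb EZ_j^{2p}$.

Take $f\in\mathcal F_{j+1}$. Let $\mathbf w$ be its last layer and $\mathbf v_m$ the nonzero rows of the preceding matrix. Normalizing these rows gives

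$$f=\sum_mw_m\|\mathbf v_m\|_2\,\sigma^{(j)}(f_m),\qquad f_m\in\mathcal F_j,$$

where $\sum_m|w_m|\|\mathbf v_m\|_2\le1$ by Cauchy–Schwarz. Put $Y(r)=\sup_{f\in\mathcal F_j}\langle r,|f|\rangle\ge0$. By Eq. (4),

$$Z_{j+1}(r)\le\sup_{f\in\mathcal F_j}\big|\langle r,\,af+b|f|\,\rangle\big|\le|a|\,Z_j(r)+|b|\max\{Y(r),Y(-r)\}.$$

Since $|a|+|b|\le1$, convexity of $z^{2p}$ and Lemma 3 with $\Phi(z)=z_+^{2p}$ give

$$\mathbb EZ_{j+1}^{2p}\le|a|\,\mathbb EZ_j^{2p}+2|b|\,\mathbb EY^{2p}\le2\,\mathbb EZ_j^{2p}.$$

At the input layer, $Z_1=\|\sum_ir_i\mathbf x_i\|_2$, so

$$\mathbb EZ_1^{2p}=\sum_{i_1,\dots,i_{2p}}\mathbb E[r_{i_1}\cdots r_{i_{2p}}]\,\langle\mathbf x_{i_1},\mathbf x_{i_2}\rangle\cdots\langle\mathbf x_{i_{2p-1}},\mathbf x_{i_{2p}}\rangle.$$

Every term is at most $B^{2p}$, and it vanishes unless the $2p$ positions can be split into pairs with equal indices. There are $(2p-1)!!=1\cdot3\cdots(2p-1)$ pairings, and $n^p$ choices of indices for each. Hence

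$$(\mathbb EZ_l)^{2p}\le\mathbb EZ_l^{2p}\le2^{l-1}(2p-1)!!\,(nB^2)^p. \tag{9}$$

Take $p=l$. The arithmetic–geometric mean inequality gives $(2l-1)!!\le l^l$, so $\mathbb EZ_l\le B\sqrt{2ln}$. □

### 7.4 Proof of Proposition 7

Take $B=M=1$ in either model, so that $|f|\le\sqrt2$. Let $\mathbf x$ be uniform on the standard basis of $\mathbb R^d$ with $d=n^3$, and let $s$ be an independent fair coin. This is a PU distribution, for instance with class posterior $3/4$ and true labeling probability $2/3$.

Train $\eta(\mathbf x)=u(\mathbf w^\top\mathbf x)$ over $\mathbf w\in[-\log3,\log3]^d$. Then $\eta$ can take any prescribed values in $[1/4,3/4]$ on the basis. Moreover $\bar h\in[1/24,3/4]$, so $A=\log24$ bounds the loss.

Every predictor has $R(\bar h)=-\frac12\mathbb E\log(\bar h(1-\bar h))\ge\log2$. With probability at least $1-1/(2n)$, the points $\mathbf x_i$ are distinct. On this event we may choose $f=0$, with $\eta=3/4$ on the labeled examples and $\eta=1/4$ on the others. The empirical risk minimizer thus satisfies

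$$R_S(\hat{\bar h})\le\frac kn\log\frac83+\frac{n-k}n\log\frac87.$$

Since $k/n\to1/2$ in probability, the right-hand side tends to $\frac12\log\frac{64}{21}$. As $\log2-\frac12\log\frac{64}{21}=\frac12\log\frac{21}{16}>0.1$, the gap exceeds $0.1$ with probability tending to 1. The right-hand sides of (1) and (2) tend to 0 in probability. □

### 7.5 Proof of Theorem 8

We first extend Eq. (6) to two logits $z$ and $w$. Let $(\xi,\zeta)$ have Gumbel's bivariate logistic distribution [21],

$$P(\xi\le v,\ \zeta\le v')=(1+e^{-v}+e^{-v'})^{-1}.$$

Both marginals have distribution function $u$, and $\max\{z+\xi,w+\zeta\}$ is distributed as $\log(e^z+e^w)+\xi$. By Eq. (5),

$$\mathbb E\max\{(z+\xi)_+,(w+\zeta)_+\}=\log(1+e^z+e^w).$$

Put $\tau=2s-1$, $U=(\xi-\tau z)_+$ and $V=(\zeta-\tau w)_+$. For $s=1$, the loss of $u(z)u(w)$ is $\psi(-z)+\psi(-w)=\mathbb E[U+V]$. For $s=0$, it is $\psi(z)+\psi(w)-\log(1+e^z+e^w)=\mathbb E\min\{U,V\}$. In both cases,

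$$2\ell=\mathbb E\big[\,U+V+\tau\,|U+\tau V|\,\big]. \tag{10}$$

Fix $(\xi,\zeta)$ and substitute $z=f(\mathbf x_i)$, $w=g(\mathbf x_i)$ and $s=s_i$. By Lemma 3 and $t_+=(t+|t|)/2$, the sets of vectors $U$ and $V$ have complexity at most $C\hat{\mathcal R}(\mathcal F_l)$ and $C'\hat{\mathcal R}(\mathcal F'_{l'})$, respectively. Complexity is subadditive under sums of sets. One more application of Lemma 3 in (10), followed by averaging over $(\xi,\zeta)$, therefore gives

$$\hat{\mathcal R}(\ell\circ\mathcal H)\le C\hat{\mathcal R}(\mathcal F_l)+C'\hat{\mathcal R}(\mathcal F'_{l'}).$$

Next we show that $\hat{\mathcal R}(\mathcal F_l)\le B\kappa_l/\sqrt n$. For $l=1$, take $p=1$ in (9). Otherwise take $p=\lceil l\log2\rceil$, so that $2^l\le e^p$. The Stirling ratio $m!/(\sqrt m\,(m/e)^m)$ decreases in $m$, whence

$$(2p-1)!!=\frac{(2p)!}{2^pp!}\le\sqrt2\,(2p/e)^p.$$

Thus $2^{l-1}(2p-1)!!\le(2p)^p$, and the claim follows from (9) and $\sqrt{2p}\le\sqrt{2l\log2+2}\le\kappa_l$.

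Symmetrization and Proposition 2, exactly as in the proof of Theorem 6, now yield (8). If $C'\le C$ and $l'\le l$, its first term is at most $4\sqrt2BM\kappa_l/\sqrt n$. By convexity, $2\sqrt2/\sqrt n\le1/\sqrt k+1/\sqrt{n-k}$, which gives (1) and (2). □
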